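# The Choice of Subgradient in Dual Extrapolation for Monotone Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual extrapolation method of Anh and Kim, the dual step may use any subgradient of the convex term. We show that this choice decides the order of convergence. For monotone Lipschitz operators on compact convex sets and the best constant parameter, the worst-case dual gap after $N$ steps has exact order $N^{-1/2}$ for every selection fixed in advance, $N^{-3/4}$ for the selection of least residual, and $N^{-1}$ for the subgradient produced by the proximal step. With a constant parameter, no deterministic coordinate-free rule that sees only the problem and the proximal points improves the exponent $3/4$. When the parameter grows like $\sqrt k$, the last two choices make the iterates themselves converge for every continuous monotone operator, while an arbitrary choice can keep them away from the only solution.

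## 1. Introduction

Let $C\subset\mathbb R^n$ be compact and convex, let $F:C\to\mathbb R^n$ be continuous and monotone, and let $\varphi:\mathbb R^n\to\mathbb R$ be convex. The generalized variational inequality asks for $x^*\in C$ such that

$$\langle F(x^*),x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0,\quad\forall x\in C.\tag{GVI}$$

The accuracy of a point $x\in C$ is measured by the dual gap function

$$g(x):=\max_{y\in C}\{\langle F(y),x-y\rangle+\varphi(x)-\varphi(y)\}.\tag{1.1}$$

For $\varphi=0$ and Lipschitz $F$, the methods of Nemirovski [4] and Nesterov [5] reach a gap $O(1/N)$ in $N$ steps. Anh and Kim [1] carried Nesterov's method over to (GVI). Their iteration computes a proximal point $x^k$ and then adds to the dual variable some vector

$$w^k\in-F(x^k)-\partial\varphi(x^k).\tag{1.2}$$

The vector is left free. However, the analysis uses the optimality condition [1, (3.7)] for every subgradient at $x^k$, while it is guaranteed only for some. The bound $O(1/N)$ is therefore established only for such a subgradient. The introduction of [1] also announces the convergence of $x^k$ without a Lipschitz condition, but the theorems there concern averages.

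In this paper we ask how the method depends on the choice in (1.2). Let $L$ be a Lipschitz constant of $F$, let $R$ bound the distance from the starting point to the points of $C$, and let $\Delta$ bound the diameters of the sets $\partial\varphi(x)$. With the best constant parameter $\beta\ge L$ and $N$ large, the worst-case gap has the following exact orders (Theorem 4.4).

| Choice in (1.2) | Gap after $N$ steps |
|---|---|
| any selection of $\partial\varphi$ fixed in advance | $\Delta R\,N^{-1/2}$ |
| least residual | $(L\Delta R^3)^{1/2}N^{-3/4}$ |
| subgradient of the proximal step | $LR^2N^{-1}$ |

The middle order is the geometric mean of the other two. Its lower bound holds for every deterministic coordinate-free rule that knows the whole problem and all the points $x^i$, but not the centers of the proximal steps.

We also settle the announced convergence. For parameters $\beta_k=c\sqrt{k+1}$ and merely continuous monotone $F$, each of the last two choices makes $x^k$ converge to the solution nearest to the starting point, and the averages have gap $O(k^{-1/2})$ (Theorem 3.5). For an arbitrary choice, convergence can fail even when $F$ is linear (Proposition 4.5).

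The upper bounds in the first and last rows come from known arguments: dual averaging [6] for the first, and [1, 5, 7–9] for the last. The hybrid extragradient theory [8, 9] admits any element of the operator that passes a relative error test. The element of least norm, which governs the continuous-time flow [10], need not pass that test. To our knowledge, the exponent $3/4$ and its optimality are new.

The convergence results for the iterates of explicit methods that we know use a local or global Lipschitz condition [11–13], a line search [7], or iterative regularization with steps negligible against the regularization parameter [14]. In our notation the last condition means that $\beta_k$ grows faster than $\sqrt k$, which slows the gap bound. Theorem 3.5 reaches the borderline growth $\sqrt k$ with predetermined parameters.

Section 2 contains two estimates for dual averaging. Section 3 states the algorithm and proves the upper bounds and the convergence theorem. Section 4 gives the examples behind the lower bounds.

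## 2. Preliminaries

We write $Pr_C$ for the Euclidean projection onto $C$ and $N_C(x)$ for the normal cone of $C$ at $x$. The following assumptions hold throughout.

($A_1$) $C$ is compact and convex, $\bar x\in\operatorname{int}C$, and $\|y-\bar x\|\le R$ for all $y\in C$.

($A_2$) $F$ is continuous, and $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$.

($A_3$) $\varphi:\mathbb R^n\to\mathbb R$ is convex, and $\operatorname{diam}\partial\varphi(x)\le\Delta$ for all $x\in C$.

A finite $\Delta$ always exists, because $\partial\varphi$ is bounded on $C$. By ($A_1$), the truncated gap function $g_R$ of [1] equals $g$. The next facts are standard (see [2, 3]).

**Lemma 2.1.** *The function $g$ is nonnegative and lower semicontinuous on $C$. Its zero set in $C$ is the solution set $S$ of* (GVI)*, which is nonempty, closed and convex.*

Consider arbitrary points $x^k\in C$, vectors $w^k$ satisfying (1.2), and a nondecreasing positive sequence $\beta_k$. Put

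$$\bar w^{k}:=\sum_{i=0}^kw^i,\qquad u^k:=Pr_C\Big(\bar x+\frac{\bar w^{k-1}}{\beta_k}\Big),\qquad\bar x^k:=\frac1{k+1}\sum_{i=0}^kx^i,\tag{2.1}$$

where $\bar w^{-1}:=0$. We call

$$\delta_k:=\max_{y\in C}\Big\{\langle w^k,y-x^k\rangle-\frac{\beta_k}2\|y-u^k\|^2\Big\}\tag{2.2}$$

the *defect* of step $k$. Let $\omega(y):=\frac12\|y-\bar x\|^2$ and $a_i:=\beta_i-\beta_{i-1}$.

The following lemma is the estimate of [5, 6], with the terms that are usually discarded kept in place.

**Lemma 2.2.** *For all $N\ge1$ and $x^*\in S$,*

$$N\,g(\bar x^{N-1})\le\frac{\beta_NR^2}2+\sum_{i<N}\delta_i,\tag{2.3}$$

$$\frac{\beta_N}2\|u^N-x^*\|^2\le\beta_N\omega(x^*)-\sum_{i=1}^Na_i\omega(u^i)+\sum_{i<N}\delta_i.\tag{2.4}$$

*Proof.* The function $\Psi_k(y):=\beta_k\omega(y)-\sum_{i<k}\langle w^i,y-x^i\rangle$ is $\beta_k$-strongly convex, and $u^k$ minimizes it on $C$. Hence

$$\Psi_k(y)\ge\Psi_k(u^k)+\frac{\beta_k}2\|y-u^k\|^2,\quad\forall y\in C.\tag{2.5}$$

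Taking $y=u^{k+1}$ and using (2.2), we get

$$\begin{aligned}\Psi_{k+1}(u^{k+1})&=\Psi_k(u^{k+1})-\langle w^k,u^{k+1}-x^k\rangle+a_{k+1}\omega(u^{k+1})\\&\ge\Psi_k(u^k)-\delta_k+a_{k+1}\omega(u^{k+1}).\end{aligned}$$

Sum over $k<N$, note that $\Psi_0(u^0)=0$, and apply (2.5) with $k=N$. For every $y\in C$ this gives

$$\sum_{i<N}\langle w^i,y-x^i\rangle+\frac{\beta_N}2\|y-u^N\|^2+\sum_{i=1}^Na_i\omega(u^i)\le\beta_N\omega(y)+\sum_{i<N}\delta_i.\tag{2.6}$$

By (1.2), monotonicity and convexity,

$$\langle w^i,y-x^i\rangle\ge\langle F(y),x^i-y\rangle+\varphi(x^i)-\varphi(y).$$

The right side is convex in $x^i$, so (2.6) yields (2.3). It is nonnegative when $y\in S$, so (2.6) yields (2.4). □

The second lemma shows that a growing parameter acts as an anchor. Its final step adapts the usual argument for Halpern's iteration [15, 16], with the averages $\bar x^k$ taking the place of asymptotic regularity.

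**Lemma 2.3.** *Let $\beta_k=c(k+1)^p$ with $c>0$ and $0<p<1$, and let $x^*:=Pr_S(\bar x)$. Suppose that $\|x^k-u^k\|\to0$ and that*

$$\sum_{i<N}\delta_i\le(\Theta+o(1))\beta_N$$

*for some $\Theta\in[0,\infty)$. Then $g(\bar x^k)=O(k^{p-1})$ and $\limsup_k\|x^k-x^*\|^2\le2\Theta$.*

*Proof.* The first claim follows from (2.3). By Lemma 2.1, all cluster points of $\bar x^k$ therefore lie in $S$.

The affine function $\psi(y):=\langle x^*-\bar x,y-x^*\rangle$ is nonnegative on $S$. Put $\Lambda_j:=\sum_{i=1}^j\psi(u^i)$. Since $\|x^k-u^k\|\to0$, we have $\Lambda_j/j=\psi(\bar x^j)+o(1)$, so $\liminf_j\Lambda_j/j\ge0$. Given $\varepsilon>0$, choose $K$ such that $\Lambda_j\ge-\varepsilon j-K$ for all $j$. The numbers $a_i$ are positive and nonincreasing, so summation by parts gives

$$\sum_{i=1}^Na_i\psi(u^i)=\sum_{j=1}^{N-1}(a_j-a_{j+1})\Lambda_j+a_N\Lambda_N\ge-\varepsilon\sum_{i=1}^Na_i-Ka_1.$$

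Now use $\omega\ge\omega(x^*)+\psi$ and $\sum_{i=1}^Na_i=\beta_N-\beta_0$ in (2.4). We obtain

$$\frac{\beta_N}2\|u^N-x^*\|^2\le\beta_0\omega(x^*)+Ka_1+\varepsilon\beta_N+\sum_{i<N}\delta_i.$$

Divide by $\beta_N$, let $N\to\infty$, and then let $\varepsilon\to0$. □

## 3. Dual Algorithms

The scheme below contains both algorithms of [1], without their stopping test. Algorithm 3.2 there has constant $\beta_k$, and Algorithm 3.4 has $\beta_k$ proportional to $\sqrt{k+1}$.

**Algorithm 3.1.**

*Initialization:* Choose $\bar x\in\operatorname{int}C$ and a nondecreasing positive sequence $\beta_k$. Set $\bar w^{-1}:=0$.

*Iterations:* For $k=0,1,2,\dots$, perform three steps.

*Step 1.* Set $u^k:=Pr_C(\bar x+\bar w^{k-1}/\beta_k)$.

*Step 2.* Compute

$$x^k:=\arg\min_{y\in C}\Big\{\langle F(u^k),y\rangle+\varphi(y)+\frac{\beta_k}2\|y-u^k\|^2\Big\}.$$

*Step 3.* Select $\eta^k\in\partial\varphi(x^k)$. Set $w^k:=-F(x^k)-\eta^k$ and $\bar w^k:=\bar w^{k-1}+w^k$.

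*Output:* The average $\bar x^k$ of (2.1), or the last point $x^k$.

Put $d^k:=\beta_k(u^k-x^k)$ and $e^k:=F(x^k)-F(u^k)$. The optimality condition of Step 2 provides $\hat\eta^k\in\partial\varphi(x^k)$ and $\hat n^k\in N_C(x^k)$ such that

$$F(u^k)+\hat\eta^k+\hat n^k=d^k.\tag{3.1}$$

Thus $d^k+e^k$ belongs to the closed convex set

$$T(x^k):=F(x^k)+\partial\varphi(x^k)+N_C(x^k).$$

Multiplying (3.1) by $u^k-x^k$, we also get

$$\|x^k-u^k\|\le(\|F(u^k)\|+\|\hat\eta^k\|)/\beta_k.\tag{3.2}$$

**Definition 3.2.** We distinguish three rules for Step 3.

(R1) *Fixed selection:* $\eta^k=s(x^k)$, where $s$ is a selection of $\partial\varphi$ chosen without knowledge of $F$ and $\bar x$. Examples are the shortest subgradient of $\varphi$ and the Steiner point of $\partial\varphi(x)$.

(R2) *Least residual:* $F(x^k)+\eta^k+n^k$ is the element of least norm in $T(x^k)$ for some $n^k\in N_C(x^k)$.

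(R3) *Proximal subgradient:* $\eta^k=\hat\eta^k$.

The next lemma estimates the defect under each rule.

**Lemma 3.3.** *The defects of Algorithm 3.1 satisfy the following bounds.*

(i) *Under any rule, $2\beta_k\delta_k\le(\|e^k\|+\Delta)^2-\|d^k\|^2$. Under* (R3) *this holds with $0$ in place of $\Delta$.*

(ii) *Under* (R2)*, $2\beta_k\delta_k\le\|e^k\|^2$.*

(iii) *Let $F$ be $L$-Lipschitz. Under* (R3)*, $\delta_k\le0$ whenever $\beta_k\ge L$. If $\beta_k>L$, then*

$$\delta_k\le\frac{\beta_k\Delta^2}{2(\beta_k^2-L^2)}\ \text{ under any rule},\qquad\delta_k\le\frac{L^2\Delta^2}{2\beta_k(\beta_k-L)^2}\ \text{ under (R2)}.$$

*Proof.* We omit the index $k$. Let $n\in N_C(x)$ and $v:=F(x)+\eta+n$. For $y\in C$ we have $\langle w,y-x\rangle\le-\langle v,y-x\rangle$. Insert this in (2.2) and maximize over all of $\mathbb R^n$. The result is

$$2\beta\delta\le\|v\|^2-2\langle v,d\rangle=\|v-d\|^2-\|d\|^2.\tag{3.3}$$

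(i) For $n=\hat n$, equation (3.1) gives $v-d=e+\eta-\hat\eta$.

(ii) Choose $n$ as in (R2). Then $v$ is the projection of $0$ onto $T(x)$, and $d+e\in T(x)$. Hence $\langle v,d+e\rangle\ge\|v\|^2$, and (3.3) gives

$$2\beta\delta\le-\|v\|^2+2\langle v,e\rangle\le\|e\|^2.$$

(iii) Put $\sigma:=L/\beta$, so that $\|e\|\le\sigma\|d\|$. The claim for (R3) follows from (i). So does the claim for any rule, because

$$\max_D\{(\sigma D+\Delta)^2-D^2\}=\frac{\Delta^2}{1-\sigma^2}.$$

Finally, consider (R2). If $(1-\sigma)\|d\|\ge\Delta$, then $\delta\le0$ by (i). Otherwise $\|e\|\le\sigma\Delta/(1-\sigma)=L\Delta/(\beta-L)$, and we apply (ii). □

We can now estimate the complexity for a constant parameter.

**Theorem 3.4.** *Let $F$ be $L$-Lipschitz and let $\beta_k\equiv\beta\ge2L$. Then*

$$g(\bar x^{N-1})\le\frac{\beta R^2}{2N}+\begin{cases}2\Delta^2/(3\beta)&\text{under any rule},\\2L^2\Delta^2/\beta^3&\text{under (R2)},\\0&\text{under (R3)}.\end{cases}\tag{3.4}$$

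*For* (R3) *it suffices that $\beta\ge L$. In particular, rule* (R2) *with $\beta=\max\{2L,(4L^2\Delta^2/\varepsilon)^{1/3}\}$ reaches a gap at most $\varepsilon$ within*

$$O\big(1+LR^2\varepsilon^{-1}+(L\Delta)^{2/3}R^2\varepsilon^{-4/3}\big)$$

*steps.*

*Proof.* Combine (2.3) with Lemma 3.3(iii). For the stated $\beta$, both terms of (3.4) are at most $\varepsilon/2$ once $N\ge\beta R^2/\varepsilon$. □

The next theorem concerns the points $x^k$ themselves.

**Theorem 3.5.** *Let $\beta_k=c(k+1)^p$ with $c>0$ and $0<p<1$, and let $x^*:=Pr_S(\bar x)$. Then $x^k\to x^*$ and $g(\bar x^k)=O(k^{p-1})$ in each of the following cases:*

(i) *$p>1/2$, under any rule;*

(ii) *$p=1/2$, under* (R2) *or* (R3)*;*

(iii) *$F$ is Lipschitz and $p>1/4$, under* (R2)*;*

(iv) *$F$ is Lipschitz, under* (R3)*.*

*For $p=1/2$ and any rule, $g(\bar x^k)=O(k^{-1/2})$ and $\limsup_k\|x^k-x^*\|\le\sqrt2\,\Delta/c$.*

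*Proof.* By (3.2), $\|x^k-u^k\|\to0$. Since $F$ is uniformly continuous on $C$, it follows that $e^k\to0$. By Lemma 3.3, for large $k$ the defect $\delta_k$ is bounded above in the four cases by

$$O(k^{-p}),\qquad o(k^{-1/2}),\qquad O(k^{-3p}),\qquad0,$$

respectively. In each case Lemma 2.3 applies with $\Theta=0$.

For $p=1/2$ and any rule, we have $\delta_k\le(\Delta^2+o(1))/(2\beta_k)$ and $\sum_{i<N}1/\beta_i\le2\beta_N/c^2$. Hence Lemma 2.3 applies with $\Theta=\Delta^2/c^2$. □

For Lipschitz $F$, rule (R2) and $p=1/4$, the same proof gives a finite $\Theta$. Thus the rate $g(\bar x^k)=O(k^{-3/4})$ does not require the number of steps to be known in advance.

## 4. Illustrative Examples and Lower Bounds

Fix $L,\Delta,R>0$. Let $\mathcal P$ be the class of all data $(C,F,\varphi,\bar x)$, in any dimension, that satisfy ($A_1$)–($A_3$) with an $L$-Lipschitz $F$. Up to Theorem 4.4 we take $\beta_k\equiv\beta\ge L$ and write

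$$m:=\min\{\Delta,\beta R\}.$$

**Proposition 4.1.** *For each $N\ge1$ there is a problem in $\mathcal P$ on which, under any rule, every point in the convex hull of $x^0,\dots,x^{N-1}$ has gap at least $\beta R^2/(4N)$.*

*Proof.* Take $C=[-R,R]$, $\bar x=0$, $\varphi=0$ and $F\equiv q:=\beta R/(2N)$. Then $x^k=-(k+1)q/\beta\ge-R/2$ for $k<N$, and $g(x)=q(x+R)$. □

The second example shows that no fixed selection handles even the absolute value.

**Proposition 4.2.** *For each rule of type* (R1) *there is a problem in $\mathcal P$, with $n=1$ and constant $F$, on which $g(\bar x^k)\ge m^2/(200\beta)$ for all $k$.*

*Proof.* Let $\lambda:=m/5$, $\varphi(x):=\lambda|x|$ and $C:=[-3\lambda/\beta,3\lambda/\beta]$. Put $\theta:=s(0)\in[-\lambda,\lambda]$. We treat $\theta\ge0$; the other case is its mirror image. Define

$$F\equiv q:=\frac{\lambda-\theta}2,\qquad b:=\lambda-q=q+\theta\in[\lambda/2,\lambda],\qquad\bar x:=-\frac{2b}\beta.$$

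These data belong to $\mathcal P$. From $u^0=-2b/\beta$ we get $x^0=-b/\beta$ and $w^0=\lambda-q=b$. Next, $u^1=-b/\beta$ gives $x^1=0$ and $w^1=-q-\theta=-b$. Thus $\bar w^1=0$, and the two steps repeat forever.

It follows that $\bar x^k\le-b/(2\beta)$ for all $k$. Taking $y=0$ in (1.1), we obtain

$$g(\bar x^k)\ge b|\bar x^k|\ge\frac{b^2}{2\beta}\ge\frac{\lambda^2}{8\beta}=\frac{m^2}{200\beta}.\qquad\square$$

The test point $y=0$ also belongs to the truncated set used in [1]. Hence [1, Theorem 3.3] is false when its Step 3 is read as written. It is true under (R3).

We turn to the exponent $3/4$. Call a rule *primal* if $\eta^k$ is a deterministic function of $C,F,\varphi,\beta$ and $x^0,\dots,x^k$, and this function commutes with orthogonal changes of variables. The second condition means that replacing $(C,F,\varphi,x^i)$ by $(QC,QFQ^{-1},\varphi Q^{-1},Qx^i)$, with $Q$ orthogonal, replaces $\eta^k$ by $Q\eta^k$. Rule (R2) is primal if ties, which occur only on the boundary of $C$, are broken by least norm.

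In the next example the points $x^k$ lie on a kink of $\varphi$, and the points $u^k$ stay at a fixed distance from it. The operator rotates on the kink but not at the points $u^k$, so the extrapolation misses the rotation. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit.

**Proposition 4.3.** *There is a problem in $\mathcal P$, with $n=4$, on which* (R2) *and all primal rules generate the same points $x^k$, and every point in their convex hull has gap at least $10^{-5}L^2m^2/\beta^3$.*

*Proof.* Put

$$h:=\frac m{4\beta},\qquad\ell:=\frac L{14},\qquad\sigma:=\frac\ell\beta\le\frac1{14}.$$

Write points as $(z,t,s)\in\mathbb C\times\mathbb R\times\mathbb R$. Let $C$ be the ball of radius $2h$ about $0$, and let $\bar x:=(h,h,h/2)$. Since $\|\bar x\|=3h/2$ and $7h/2\le R$, assumption ($A_1$) holds.

*The operator.* Define

$$F(z,t,s):=(\gamma(t)z,\ 8\ell t,\ 0),\qquad\gamma(t):=\ell\Big(\mathrm i+(1-\mathrm i)\frac{t^2}{h^2}\Big).$$

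Thus $\gamma(0)=\mathrm i\ell$ and $\gamma(h)=\ell$. The derivative of $F$ maps $(\xi,\tau,\zeta)$ to $(\gamma(t)\xi+\gamma'(t)z\tau,\ 8\ell\tau,\ 0)$. On $C$ we have

$$\operatorname{Re}\gamma(t)=\ell t^2/h^2,\qquad|\gamma'(t)z|\le4\sqrt2\,\ell|t|/h.$$

With $\alpha:=|t||\xi|/h$, the quadratic form of the derivative is therefore at least

$$\ell\big(\alpha^2-4\sqrt2\,\alpha|\tau|+8\tau^2\big)=\ell\big(\alpha-2\sqrt2|\tau|\big)^2\ge0.$$

So $F$ is monotone on $C$. Moreover, $|\gamma(t)|\le5\ell$ on $C$, and $|t||z|\le2h^2$ gives $|\gamma'(t)z|\le6\ell$. The derivative thus has norm at most $8\ell+6\ell=L$.

*The convex term.* By the intermediate value theorem there is $r\in(h/2,h)$ with

$$(r+\sigma h)^2+\sigma^2r^2=h^2.\tag{4.1}$$

Put $\kappa:=\beta(h-\sigma h-r)$. By (4.1), $\kappa(h+r+\sigma h)=\beta\sigma^2r^2$ and $r+\sigma h<h$. Hence

$$\beta\sigma^2h/8\le\kappa\le\beta h.\tag{4.2}$$

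Define

$$\varphi(z,t,s):=\beta h|t|+\kappa\max\{|z|,|s|\}.$$

Its subgradients have norm at most $2\beta h=m/2$, so ($A_3$) holds.

*The iterates.* Let $\rho:=(r+\sigma h-\mathrm i\sigma r)/h$. By (4.1), $|\rho|=1$. We claim that

$$\bar x+\bar w^{k-1}/\beta=u^k=(\rho^kh,\ h,\ h/2),\qquad x^k=(\rho^kr,\ 0,\ h/2).\tag{4.3}$$

All these points are interior to $C$, and the first identity holds for $k=0$. Assume it for some $k$. Since $r>h/2$, the subdifferential at the proposed point $x^k$ is

$$\partial\varphi(x^k)=\{(\kappa\rho^k,\tau,0):|\tau|\le\beta h\}.$$

Also $F(u^k)=(\ell\rho^kh,\ 8\ell h,\ 0)$. By the definition of $\kappa$, equation (3.1) holds with $\hat n^k=0$ and $\tau=(\beta-8\ell)h\in[0,\beta h]$. So the proposed point solves Step 2.

Now $F(x^k)=(\mathrm i\ell\rho^kr,0,0)$, and (R2) selects $\tau=0$. The reflection $t\mapsto-t$ preserves $C$, $F$, $\varphi$ and each of $x^0,\dots,x^k$. A primal rule must therefore select $\tau=0$ as well. Consequently

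$$u^k+w^k/\beta=\big(\rho^k(h-\kappa/\beta-\mathrm i\sigma r),\ h,\ h/2\big)=(\rho^{k+1}h,\ h,\ h/2),$$

which proves (4.3).

Every point $x$ in the convex hull of the $x^k$ has last coordinate $h/2$. Taking $y=0$ in (1.1) and using (4.2), we get

$$g(x)\ge\varphi(x)\ge\frac{\kappa h}2\ge\frac{\beta\sigma^2h^2}{16}=\frac{L^2m^2}{50176\,\beta^3}.\qquad\square$$

For a given rule, let $W(\beta,N)$ be the supremum of $g(\bar x^{N-1})$ over $\mathcal P$. We write $\asymp$ for two-sided bounds with absolute constants.

**Theorem 4.4.** *Let $\beta_*:=\max\{2L,\Delta/R\}$. The middle column below holds for all constant parameters $\beta\ge\beta_*$ and all $N\ge1$. The last column holds for all $N$ beyond a threshold that depends on $L,\Delta,R$.*

| Rule | $W(\beta,N)\asymp$ | $\inf_{\beta\ge L}W(\beta,N)\asymp$ |
|---|---|---|
| (R1) | $\beta R^2/N+\Delta^2/\beta$ | $\Delta R\,N^{-1/2}$ |
| (R2) | $\beta R^2/N+L^2\Delta^2/\beta^3$ | $(L\Delta R^3)^{1/2}N^{-3/4}$ |
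| (R3) | $\beta R^2/N$ | $LR^2N^{-1}$ |

*The lower bounds in the row* (R2) *hold for every primal rule. They remain valid if the output is any convex combination of $x^0,\dots,x^{N-1}$.*

*Proof.* For $\beta\ge\beta_*$ we have $m=\Delta$. The middle column then follows from Theorem 3.4 and Propositions 4.1–4.3.

For the upper bounds in the last column, take respectively

$$\beta=\Delta\sqrt N/R,\qquad\beta=(L\Delta/R)^{1/2}N^{1/4},\qquad\beta=L.$$

The first two values exceed $2L$ for large $N$.

For the lower bounds with $\beta\ge\beta_*$, apply $A+B\ge A^{1/2}B^{1/2}$ to the first row and $A+B\ge A^{3/4}B^{1/4}$ to the second. In both cases $\beta$ cancels. For $L\le\beta\le\beta_*$, Propositions 4.2 and 4.3 bound $W$ below by a positive number that depends only on $L,\Delta,R$. The lower bound for (R3) is Proposition 4.1.

The last assertion holds because Propositions 4.1 and 4.3 cover all primal rules and all convex combinations. □

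These lower bounds are for constant parameters. We do not know whether a varying sequence $\beta_k$ can improve the exponent $3/4$.

The final example shows that Theorem 3.5(i) does not extend to $p=1/2$, the growth used in [1, Algorithm 3.4].

**Proposition 4.5.** *Let $\beta_k=c\sqrt{k+1}$ with any $c>0$. There are a problem in $\mathbb R^4$, with linear $F$ and unique solution $\bar x=0$, and admissible choices in Step 3 such that $\liminf_k\|x^k\|>0$.*

*Proof.* Multiplying $F$, $\varphi$ and all $\beta_k$ by one positive number does not change the iterates. So we may take $c=300$. Let $C$ be the unit ball of $\mathbb C^2$, and put

$$F(z,t):=(\mathrm iz+t,\ -z),\qquad\varphi(z,t):=|t|,\qquad\bar x:=0.$$

Then $F$ is skew and $2$-Lipschitz, and $\Delta=2$. The origin solves (GVI). If $(z,t)$ is any solution, testing with $0$ gives $t=0$, and testing with $(-\mathrm iz,0)$ then gives $z=0$.

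*Bounds for every rule.* By (2.4) and Lemma 3.3(iii),

$$\beta_N\|u^N\|^2\le4.5\sum_{i<N}\frac1{\beta_i}\le\frac{9\beta_N}{c^2}.$$

Thus $\|u^k\|\le0.01$, and (3.2) gives $\|x^k\|\le0.02$. The constraint is never active.

Write $\bar w^{k-1}=\beta_ku^k=(Z_k,Y_k)$, $x^k=(z_k,t_k)$ and $\eta^k=(0,\eta_k)$. Let $H(y):=y-Pr_D(y)$, where $D$ is the closed unit disc. The map $H$ is nonexpansive. Step 2 gives

$$\beta_kz_k=Z_k-\frac{\mathrm iZ_k+Y_k}{\beta_k},\qquad\beta_kt_k=H\Big(Y_k+\frac{Z_k}{\beta_k}\Big).$$

Step 3 gives

$$Z_{k+1}=\rho_kZ_k+\frac{\mathrm iY_k}{\beta_k^2}-t_k,\qquad Y_{k+1}=Y_k+z_k-\eta_k,\tag{4.4}$$

where $\rho_k:=1-\mathrm i/\beta_k-1/\beta_k^2$ satisfies $1-\beta_k^{-2}\le|\rho_k|\le1$.

If $|Y_k|\le0.7$, then $t_k=0$ and $\eta_k$ is free in $D$. In that case we can place $Y_{k+1}$ anywhere within distance $0.98$ of $Y_k$.

*The choices.* Let $k=4j$ and suppose that $|Y_k|\le0.6$, as is true for $j=0$. Put $P:=\rho_k\rho_{k+1}\rho_{k+2}\rho_{k+3}$, and choose a unit complex number $\theta$ with $PZ_k=-|PZ_k|\theta$. Select the subgradients so that

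$$Y_{k+1}=0,\qquad Y_{k+2}=0.7\,\theta,\qquad Y_{k+3}=1.5\,\theta.$$

Then $t_k=t_{k+1}=t_{k+2}=0$ and $|\beta_{k+3}t_{k+3}-\theta/2|\le0.01$. At step $k+3$ the subgradient is unique, and (3.1) and (4.4) give

$$Y_{k+4}=\beta_{k+3}t_{k+3}+z_{k+3}-Z_{k+3}/\beta_{k+3}.$$

Hence $|Y_{k+4}|\le0.54$, and the construction can be repeated.

*Growth.* By (4.4), $Z_{k+4}$ differs from $PZ_k-t_{k+3}$ by at most $2.8/\beta_k^2$. Take the component along $-\theta$, and use $|Z_k|\le0.01\beta_k$ and $\beta_{k+3}\le2\beta_k$. We obtain

$$|Z_{k+4}|\ge\Big(1-\frac4{\beta_k^2}\Big)|Z_k|+\frac{0.49}{\beta_{k+3}}-\frac{2.8}{\beta_k^2}\ge|Z_k|+\frac{0.1}{\beta_k}.$$

Therefore $|Z_{4j}|\ge0.1\,j/\beta_{4j}$, and

$$\|u^{4j}\|\ge\frac{0.1\,j}{c^2(4j+1)}.$$

The vectors $w^k$ are bounded, so $\|u^{k+1}-u^k\|\to0$. Since also $\|x^k-u^k\|\to0$, we conclude that $\liminf_k\|x^k\|>0$. □

In this example $\bar x^k\to0$ by Theorem 3.5, so the sequence $x^k$ has no limit.
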